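\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*),font=\upshape}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Total Complexity of the Power Augmented Lagrangian Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine the total first-order complexity of the power \emph{Augmented Lagrangian Method} (ALM) for convex problems with linear equality constraints. The method keeps its penalty parameter fixed and raises the norm of the constraint violation to the power $1+1/p$. A larger $p$ speeds up the outer iteration but makes the subproblems less smooth, and it has been unclear which effect prevails. For the Euclidean norm and the usual error tolerances we prove that running the method to accuracy $\eps$ takes $\Theta(\eps^{-1-3/(4p)})$ matrix-vector products. The lower bound holds for every inner solver, including randomized solvers that retain all information from earlier subproblems. The upper bound is attained by reusing one primal iterate for many multiplier updates. In particular, the classical ALM with a fixed penalty has complexity $\Theta(\eps^{-7/4})$, every $p>1$ improves on it by a polynomial factor, and the exponent tends to the optimal value one as $p$ grows.
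\end{abstract}

\paragraph{AMS Subject Classification:} 65K05 $\cdot$ 90C25 $\cdot$ 90C60

\tableofcontents

\section{Introduction}
The \emph{Augmented Lagrangian Method} (ALM) of Hestenes and Powell \cite{Hes,Pow} alternates between the approximate minimization of a penalized Lagrangian and an update of the multiplier. For convex problems it is a proximal point method on the dual \cite{Roc76}, and its speed depends on how the penalty parameter is increased. The \emph{power} ALM leaves this parameter fixed and replaces the quadratic penalty by a norm raised to the power $1+1/p$, $p\ge1$. It goes back to Bertsekas \cite{Ber}, and its dual form was studied by Luque \cite{Luq} and Nesterov \cite{Nes23}. Oikonomidis, Bodard, Laude and Patrinos \cite{OBLP} proved that it converges at the rate $\mathcal O(k^{-p})$ when the $k$th subproblem is solved to accuracy $\mathcal O(k^{-(p+1)})$.

This rate counts outer iterations, whose cost also grows with $p$. The experiments in \cite{OBLP} therefore count inner iterations. There, suitable powers beat the classical ALM with a fixed penalty and come close to a tuned penalty schedule. The available theory does not account for this in full. If one adds up the bounds of the universal fast gradient method \cite{Nes15} for the H\"older smooth subproblems, the total for accuracy $\eps$ is
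\begin{equation}\label{eq:naive}
\mathcal O\big(\eps^{-\frac1p-\frac{2(p+1)}{p+3}}\big).
\end{equation}
The exponent is $2$ for $p=1$, is never below $5/3$, and returns to $2$ as $p\to\infty$. Moreover, upper bounds alone cannot separate two methods, especially since consecutive subproblems are similar and an inner solver may profit from this.

For quadratic penalties, upper bounds on the total cost are given in \cite{LM,LLM,NPG,Xu}. The order $\eps^{-1}$ is reached with penalties that depend on $\eps$ or grow geometrically \cite{Xu}; see \cite{SGW} for recent parameter-free methods. This order is optimal among all first-order methods \cite{Nem,OX}. Power penalties have also been analyzed for nonconvex problems \cite{BOLP} and under uniform convexity \cite{LP}. We are not aware of a lower bound for an ALM that exceeds $\eps^{-1}$ and is valid for arbitrary inner solvers.

We ask how many matrix-vector products the best possible inner solver needs to carry out the method. Our contributions are the following:
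\begin{itemize}
\item For the Euclidean norm and the tolerances of \cite{OBLP}, we give an implementation that uses $\mathcal O(\eps^{-1-3/(4p)})$ products. This improves on \eqref{eq:naive} for every $p\ge1$. The saving comes from showing that $K$ late iterations can be served by $\mathcal O(\sqrt K)$ primal points.
\item We prove a matching lower bound for all implementations, deterministic or randomized. No form of warm starting or quasi-Newton memory can improve the exponent. The proof shows that any run of the method must solve many linear systems with the same matrix, and that their costs add up.
\item The exponent $1+3/(4p)$ decreases strictly in $p$, so the faster outer rate always outweighs the harder subproblems. It equals $7/4$ for the classical method.\footnote{The exponent $7/4$ also occurs as an upper bound in \cite{LM}. That result uses a penalty depending on $\eps$ and different stopping rules, and neither statement implies the other.} For the separable $(p+1)$-norm variant we obtain the same lower bound and the upper bound $\mathcal O(\eps^{-1-1/p})$.
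\end{itemize}

Section~\ref{sec:model} describes the method and states the main theorem. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and the lower bound. Section~\ref{sec:sep} treats the separable penalty, and Section~\ref{sec:conc} closes with the questions that remain.

\subsection*{Notation}
Norms are Euclidean unless indicated. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$ are the spectral, Frobenius and nuclear norms. The set of proper, lower semicontinuous convex functions on $\bR^n$ is $\Gamma_0(\bR^n)$. The parameters $p,\lambda,c,\alpha,M,R,D$ introduced below are fixed. We write $a\lesssim b$ if $a\le Cb$ for all small $\eps$, with $C$ depending only on these parameters, and $a\asymp b$ if $a\lesssim b\lesssim a$. In particular, constants never depend on the dimension.

\section{The power augmented Lagrangian method and its cost}\label{sec:model}
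This section fixes the problem class, the inexactness criterion and the way in which work is counted.

\subsection{Problem class and duality}
For $f\in\Gamma_0(\bR^n)$, $A\in\bR^{m\times n}$ and $b\in\bR^m$ we consider
\begin{equation}\label{eq:problem}
\min_{x\in\bR^n} f(x)\quad\text{subject to}\quad r(x):=Ax-b=0 .
\end{equation}
The Lagrangian is $L(x,y)=f(x)+\ip{y}{r(x)}$ and the dual function is $\varrho(y)=\inf_xL(x,y)$. The class $\mathcal P(M,R,D)$ consists of all such problems, in all dimensions, for which $\|A\|\le M$, $\dom f$ has diameter at most $R$, and $L$ has a saddle point $(x^\star,y^\star)$ with $\|y^\star\|\le D$. On this class $\varrho$ is finite and concave, and $\|r\|\le MR$ on $\dom f$.

Let $p\ge1$, $q=1/p$ and $\lambda>0$. With the conjugate pair $\phi=\frac1{p+1}\|\cdot\|^{p+1}$ and $\phi^*=\frac1{q+1}\|\cdot\|^{q+1}$, the power augmented Lagrangian is
\[
L_\lambda(x,y)=L(x,y)+\lambda\phi^*(r(x)).
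\]

\subsection{Inexactness criteria}
For $x\in\dom f$ put
\[
\gap(x,y)=L(x,y)-\varrho(y),\qquad \gap_\lambda(x,y)=L_\lambda(x,y)-\inf L_\lambda(\cdot,y).
\]
Both are nonnegative and convex in each argument. A \emph{run} of the power ALM is a sequence with $y^0=0$ and
\begin{subequations}\label{eq:alm}
\begin{align}
&\gap_\lambda(x^{k+1},y^k)\le\eps_k:=c/(k+1)^\alpha,\label{eq:crit}\\
&y^{k+1}=y^k+\lambda\nabla\phi^*(r(x^{k+1})).\label{eq:update}
\end{align}
\end{subequations}
Here $c>0$ and $\alpha\in[p+1,p+2]$, and we abbreviate $\sigma=(\alpha-p)/2\in[\frac12,1]$. For $\alpha=p+1$ this is \cite[Algorithm 2]{OBLP} without averaging, the variant used in the experiments of that paper. For $p=1$, Rockafellar's condition $\sum_k\sqrt{\eps_k}<\infty$ \cite{Roc76} means $\alpha>2$.

\begin{lemma}\label{lem:basic}
Let $x,x'\in\dom f$ have residuals $r,r'$, and let $y,y',d\in\bR^m$. Then:
\begin{enumerate}
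\item $\gap_\lambda(x,y)\le\gap(x,y+\lambda d)+\lambda\big(\phi^*(r)+\phi(d)-\ip dr\big)$.
\item $\gap(x,y)+\gap(x',y')-\gap(x,y')-\gap(x',y)=\ip{r'-r}{y'-y}$.
\item If $r\ne0$ and $\tau=\lambda\|r\|^{q-1}$, then $\lambda\nabla\phi^*(r)=\tau r$ and
\[
L(x,y)+\tfrac\tau2\|r\|^2\le L(x',y)+\tfrac\tau2\|r'\|^2+\gap_\lambda(x,y).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
``(i)'': The Fenchel--Young inequality gives $\inf L_\lambda(\cdot,y)\ge\varrho(y+\lambda d)-\lambda\phi(d)$. Subtract this from $L_\lambda(x,y)=L(x,y+\lambda d)+\lambda\phi^*(r)-\lambda\ip dr$.

``(ii)'': The values of $f$ and $\varrho$ cancel.

``(iii)'': Concavity of $t\mapsto t^{(q+1)/2}$ gives $\lambda\phi^*(r')\le\lambda\phi^*(r)+\frac\tau2(\|r'\|^2-\|r\|^2)$. Insert this in $L_\lambda(x,y)\le L_\lambda(x',y)+\gap_\lambda(x,y)$.
\end{proof}

For $d=\nabla\phi^*(r)$ the last term in (i) vanishes, so that
\begin{equation}\label{eq:stronger}
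\gap_\lambda(x^{k+1},y^k)\le\gap(x^{k+1},y^{k+1}).
\end{equation}
Thus \eqref{eq:crit} is the weakest of the three criteria in \cite[Proposition 4.1]{OBLP}, and our lower bound applies to all of them. Item (iii) is an inexact version of the implicit penalty interpretation in \cite[Section 4.5]{OBLP}.

\subsection{Total complexity}
We call $(x,y)$ an \emph{$\eps$-solution} if
\[
\|r(x)\|\le\eps\qquad\text{and}\qquad\gap_\lambda(x,y)\le\eps .
\]
This primal-dual test implies $-D\eps\le f(x)-f(x^\star)\le(1+\|y\|)\eps$. The test has to involve the multiplier. Otherwise one could solve \eqref{eq:problem} by unrelated means and submit the answer while $\eps_k$ is still large.

\begin{definition}
An \emph{implementation} is a possibly randomized algorithm that knows $f$, $b$, $\eps$ and the fixed parameters, and accesses $A$ only through products $x\mapsto Ax$ and $y\mapsto A^\top y$. It chooses $x^1,x^2,\dots$ and performs the updates \eqref{eq:update}, each of which costs one product. We denote by $\mathcal N(\eps)$ the least $N$ such that, on every problem in $\mathcal P(M,R,D)$, some fixed implementation uses at most $N$ products and with probability at least $1/2$ produces a run ending in an $\eps$-solution $(x^{k+1},y^k)$.
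\end{definition}

A gradient of the penalty term costs two products, so $\mathcal N(\eps)$ measures the cumulative number of inner iterations. Memory and operations involving only $f$ are free.

\begin{theorem}\label{thm:main}
For all $p\ge1$, $\alpha\in[p+1,p+2]$ and $\lambda,c,M,R,D>0$,
\[
\mathcal N(\eps)\asymp\eps^{-\frac{p+3\alpha}{4p}} .
\]
In particular, $\mathcal N(\eps)\asymp\eps^{-1-\frac3{4p}}$ for $\alpha=p+1$. The upper bound is attained by a deterministic implementation.
\end{theorem}
The two halves are proved in Theorems~\ref{thm:upper} and~\ref{thm:lower}. The exponent for $\alpha=p+1$ can be understood informally as follows. The method takes $K\asymp\eps^{-1/p}$ steps, and an isolated step costs $\eps^{-1}$. A primal point that is valid for $\mu$ consecutive steps costs $\sqrt\mu\,\eps^{-1}$. The curvature of the dual function allows $\mu\asymp\sqrt K$ and no more, which gives the total $K^{3/4}\eps^{-1}$.

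\section{An implementation that reuses primal iterates}\label{sec:upper}
In this section we group the outer iterations into blocks that share one primal point. The block subproblem is related to the $\eps$-subgradient descent step of Bertsekas and Mitter \cite{BM}: it seeks a small residual among the approximate minimizers of the Lagrangian.

\subsection{Solution of the subproblems}
We use the following result of Lee, Park and Ryu \cite{LPR}. Let $F\in\Gamma_0(\bR^n)$, let $g$ be convex with an $L_g$-Lipschitz gradient, and start within distance $R$ of a minimizer of $F+g$. Then $\mathcal O(N)$ proximal gradient steps of their method FISTA+FISTA-G yield a point at which $F+g$ has a subgradient of norm $\mathcal O(L_gR/N^2)$, with absolute constants.

\begin{lemma}\label{lem:solver}
Let $F\in\Gamma_0(\bR^n)$ with $\dom F=\dom f$, let $g:\bR^m\to\bR$ be convex with a $\Lambda$-Lipschitz gradient, and let $\eta>0$. With $\mathcal O(1+MR\sqrt{\Lambda/\eta})$ products one can find $x\in\dom f$ such that $x$ minimizes $F+\ip{\nabla g(r(x))}{r(\cdot)}$ up to $\eta$.
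\end{lemma}
\begin{proof}
Apply the quoted result to $F+g\circ r$ until $\partial F(x)+A^\top\nabla g(r(x))$ contains a vector of norm at most $\eta/R$. The claim follows from the subgradient inequality and the bound on the diameter of $\dom f$.
\end{proof}

In the spirit of \cite{Nes05}, we smooth the penalty near the origin. For $\kappa>0$ let $\phi^*_\kappa$ be a convex radial function with
\[
\nabla\phi^*_\kappa(r)=\max\{\|r\|,\kappa\}^{q-1}r .
\]
This gradient is $\kappa^{q-1}$-Lipschitz and equals $\nabla\phi^*(r)$ for $\|r\|\ge\kappa$. For $\|r\|\le\kappa$ it has norm at most $\kappa^q$. Hence
\begin{equation}\label{eq:huber}
\phi^*(r)+\phi(d)-\ip dr\le\kappa^{q+1}\qquad\text{for }d=\nabla\phi^*_\kappa(r).
\end{equation}

\subsection{Blocks of multiplier updates}
The next lemma produces a primal point together with the number of updates for which it can be used.

\begin{lemma}\label{lem: block}
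Let $y\in\bR^m$, $\delta,\kappa>0$ and $\bar\mu\ge1$. With $\mathcal O(1+MR\sqrt{\lambda\kappa^{q-1}\bar\mu/\delta})$ products one can compute $x\in\dom f$, $d=\nabla\phi^*_\kappa(r(x))$ and $\mu\in[1,\bar\mu]$ with the following properties:
\begin{enumerate}
\item $\gap(x,y+\mu\lambda d)\le\delta/16$.
\item $\gap(x,y+i\lambda d)\le(1-i/\mu)\delta+\delta/8$ for all $i\in[1,\mu]$.
\item If $\mu\le\bar\mu/2$, then $\gap(x,y)\ge15\delta/16$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:solver} with $g=\lambda\phi^*_\kappa$, $\eta=\delta/(16\bar\mu)$ and
\[
F(x)=\max_{\omega\in[1/\bar\mu,1]}\omega\big(\gap(x,y)-\delta\big).
\]
Once $A^\top y$ is known, the proximal mapping of $F$ needs no products. It amounts to a scalar search over proximal mappings of $f$. By the minimax theorem,
\[
\min_{x'}\big\{F(x')+\lambda\ip d{r(x')}\big\}=\max_{\omega\in[1/\bar\mu,1]}\omega\big(\varrho(y+\lambda d/\omega)-\varrho(y)-\delta\big).
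\]
Let $\omega$ attain the maximum, which can be computed from $A^\top y$ and $A^\top d$. Put $\mu=1/\omega$ and $e=\gap(x,y)$. The conclusion of Lemma~\ref{lem:solver} now reads
\[
\big[F(x)-\omega(e-\delta)\big]+\omega\gap(x,y+\mu\lambda d)\le\eta .
\]
Both terms are nonnegative, which gives (i). The endpoints $1$ and $1/\bar\mu$ in the definition of $F$ give
\begin{equation}\label{eq:compl}
(1-\omega)(e-\delta)\le\eta,\qquad(\omega-1/\bar\mu)(\delta-e)\le\eta .
\end{equation}
By convexity and (i), $\gap(x,y+i\lambda d)\le(1-i\omega)e+\delta/16$. Since $0\le1-i\omega\le1-\omega$, the first inequality in \eqref{eq:compl} yields (ii). If $\mu\le\bar\mu/2$, then $\omega-1/\bar\mu\ge1/\bar\mu$, and the second inequality yields (iii).
\end{proof}

\begin{algorithm}[ht]
\caption{Power augmented Lagrangian method with blocks}\label{alg:block}
Set $k=0$, $y^0=0$, $\kappa=\eps/(4p)$ and $K=K_0:=\max\{16,\lceil(c/\eps)^{1/\alpha}\rceil\}$.
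\begin{enumerate}[label=\arabic*.]
\item If $k\ge K$, double $K$. Set $\delta=\frac c3(2K)^{-\alpha}$ and $\bar\mu=K^{1-\sigma}$.
\item Compute $(x,d,\mu)$ from Lemma~\ref{lem: block} with $y=y^k$.
\item If $\|r(x)\|>\kappa$, set $x^{k+i}=x$ and $y^{k+i}=y^k+i\lambda d$ for $i=1,\dots,\lfloor\mu\rfloor$, increase $k$ by $\lfloor\mu\rfloor$, and return to Step 1.
\item If $\lambda\kappa^{q+1}\le\delta$, set $x^{k+1}=x$. Otherwise compute $x^{k+1}$ from Lemma~\ref{lem:solver} with $F=L(\cdot,y^k)$, $g=\lambda\phi^*_{\kappa'}$ and $\eta=\delta$, where $\kappa'=(\delta/\lambda)^{1/(q+1)}$. Stop.
\end{enumerate}
\end{algorithm}

A \emph{block} is the group of iterations created by one pass through Step 3. A \emph{stage} consists of all blocks with the same value of $K$, and it is \emph{complete} if $K$ is later doubled. Since $\bar\mu\le\sqrt K\le K/4$, a stage has at most $2K$ iterations, and a complete stage has at least $K/4$.

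\begin{proposition}\label{prop:correct}
Algorithm~\ref{alg:block} generates a run of the power ALM. If it stops, then $(x^{k+1},y^k)$ is an $\eps$-solution.
\end{proposition}
\begin{proof}
Every iteration performed with the current $K$ has $k+1\le2K$, so $3\delta\le\min\{\eps_k,\eps\}$. In Step 3 we have $d=\nabla\phi^*(r(x))$, which is \eqref{eq:update}. Lemma~\ref{lem: block}(ii) gives
\begin{equation}\label{eq:blockgap}
\gap(x^{k+1},y^{k+1})\le9\delta/8\le\eps_k
\end{equation}
for each iteration of a block, and \eqref{eq:crit} follows from \eqref{eq:stronger}.

In Step 4, Lemma~\ref{lem:basic}(i) and \eqref{eq:huber} bound $\gap_\lambda(x^{k+1},y^k)$ by $17\delta/8$ in the first case and by $2\delta$ in the second. It remains to bound $r'=r(x^{k+1})$ in the second case. Suppose that $\|r'\|=t\kappa$ with $t>1$. As $\kappa'<\kappa$, the vector $d'=\nabla\phi^*_{\kappa'}(r')$ has norm $(t\kappa)^q$, whereas $\|r(x)\|\le\kappa$ and $\|d\|\le\kappa^q$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:basic}(ii) give
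\begin{align*}
\lambda\kappa^{q+1}(t-1)(t^q-1)&\le\lambda\ip{r'-r(x)}{d'-d}\\
&\le\gap(x,y^k+\lambda d)+\gap(x^{k+1},y^k+\lambda d')\le\tfrac{17}8\delta<\tfrac{17}8\lambda\kappa^{q+1}.
\end{align*}
For $t\ge4p$ we would have $(t-1)(t^q-1)\ge3p\cdot q\log4>17/8$. Hence $\|r'\|\le4p\kappa=\eps$.
\end{proof}

By \eqref{eq:blockgap}, all iterations except the last also satisfy the stronger $\eps$-subgradient criterion of \cite{OBLP}.

\subsection{The number of blocks}
There cannot be many long blocks in a stage, and we show that every short block lowers the residual by a definite amount.

\begin{lemma}\label{lem:count}
The following hold for the iterates created in Step 3:
\begin{enumerate}
\item $\|y^k-y^\star\|\le D':=\max\{1,D\}+\lambda\sum_{l\ge0}\eps_l^q<\infty$.
\item Every complete stage contains an iterate with $\|r(x^{k+1})\|\lesssim K^{-p}$.
\item Every stage except the first has $\mathcal O(K^\sigma)$ blocks.
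\end{enumerate}
\end{lemma}
\begin{proof}
Write $r_k=r(x^{k+1})$, $\rho_k=\|r_k\|$ and $\eta_k=\gap(x^{k+1},y^{k+1})\le\eps_k$. Evaluating $\varrho\le L(x^{k+1},\cdot)$ at $y^\star$ and at $y^k$ gives
\begin{align}
0\le\varrho(y^\star)-\varrho(y^{k+1})&\le\eta_k+\ip{r_k}{y^\star-y^{k+1}},\label{eq:dualgap}\\
\varrho(y^{k+1})-\varrho(y^k)&\ge\lambda\rho_k^{q+1}-\eta_k.\label{eq:ascent}
\end{align}

``(i)'': Let $D_k=\|y^k-y^\star\|$. If $\rho_k\le\eps_k$, then $D_{k+1}\le D_k+\lambda\eps_k^q$. Otherwise \eqref{eq:dualgap} gives
\[
D_{k+1}^2\le D_k^2+2\lambda\rho_k^{q-1}\ip{r_k}{y^{k+1}-y^\star}\le D_k^2+2\lambda\eps_k^q .
\]
In both cases $\max\{1,D_k\}$ grows by at most $\lambda\eps_k^q$. These increments are summable because $\alpha q>1$.

``(ii)'': By \eqref{eq:blockgap}, the errors $\eta_k$ of the stage have sum $E\lesssim K^{1-\alpha}\le K^{-p}$. Consider the iterations of the stage with $\rho_k\in[t,2t)$. Apply \eqref{eq:dualgap} to the first of them and \eqref{eq:ascent} to all later iterations of the stage. This shows that there are at most
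\[
1+\frac{2D't+E}{\lambda t^{q+1}}
\]
of them. Let $\rho$ be the smallest residual norm in the stage. We may assume $\rho\ge K^{-p}$, so that $E\lesssim\rho$. Summing over $t=\rho,2\rho,4\rho,\dots$ up to $MR$ gives $K/4\le1+\log_2(MRK^p)+\mathcal O(\rho^{-q})$. Since $K\ge K_0\to\infty$ as $\eps\to0$, we obtain $\rho\lesssim K^{-p}$.

``(iii)'': Call a block \emph{short} if $\mu\le\bar\mu/2$ and \emph{long} otherwise. A block has $\lfloor\mu\rfloor\ge\mu/2$ iterations. Hence the values of $\mu$ in a stage sum to at most $4K$, and there are at most $8K/\bar\mu=8K^\sigma$ long blocks.

Consider a block $(x,d,\mu)$ that starts at $y$, and let $\bar x$ be the primal point of the preceding block. Put $\Delta=\phi^*(r(\bar x))-\phi^*(r(x))$. Convexity of $\phi^*$, Lemma~\ref{lem:basic}(ii) with $(x',y')=(\bar x,y+\mu\lambda d)$, and Lemma~\ref{lem: block}(i) give
\begin{equation}\label{eq:drop}
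\mu\lambda\Delta\ge\ip{r(\bar x)-r(x)}{\mu\lambda d}\ge\gap(x,y)-\gap(\bar x,y)-\delta/16 .
\end{equation}
Lemma~\ref{lem: block}(ii), applied to the preceding block, bounds $\gap(\bar x,y)$ by $5\delta/8$ within a stage and by $2^\alpha\cdot5\delta/8$ across a change of stage. Thus $\Delta\ge-2^\alpha\delta/\lambda$ for a block that opens a new stage. For the remaining blocks,
\begin{equation}\label{eq:cases}
\Delta\ge\frac{\delta}{4\lambda\mu}\quad\text{if the block is short},\qquad
\Delta\ge-\frac{2\delta}{\lambda\bar\mu}\quad\text{if it is long}.
\end{equation}
The increases of $\phi^*(r_k)$ during a stage therefore sum to $\mathcal O(\delta+K^\sigma\delta/\bar\mu)=\mathcal O(K^{-p-1})$. Together with (ii) and $p(q+1)=p+1$, this gives $\phi^*(r_k)\lesssim K^{-p-1}$ at the end of every complete stage.

It follows that in every stage except the first, the decreases also sum to $\mathcal O(K^{-p-1})$. Let $S$ be the set of short blocks of such a stage, without its opening block. By \eqref{eq:cases} and the Cauchy--Schwarz inequality,
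\[
|S|^2\le\Big(\sum_S\mu\Big)\Big(\sum_S\frac1\mu\Big)\lesssim K\cdot\frac{K^{-p-1}}\delta\lesssim K^{2\sigma}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:block} stops after $\mathcal O(\eps^{-1/p})$ outer iterations and $\mathcal O(\eps^{-(p+3\alpha)/(4p)})$ products.
\end{theorem}
\begin{proof}
All residuals in Step 3 exceed $\kappa$. By Lemma~\ref{lem:count}(ii) and $K_0\lesssim\eps^{-1/\alpha}$, the algorithm stops with $K\lesssim\eps^{-q}$. This bounds the number of outer iterations and the cost of the updates \eqref{eq:update}.

Step 2 costs $\mathcal O(\eps^{(q-1)/2}K^{(1-\sigma+\alpha)/2})$ products. It is executed once per block and once more at the end. By Lemma~\ref{lem:count}(iii), a stage other than the first costs $\mathcal O(\eps^{(q-1)/2}K^{(1+\sigma+\alpha)/2})$. These costs grow geometrically, and their sum has the exponent
\[
\frac{1-q}2+\frac{q(1+\sigma+\alpha)}2=\frac{p+3\alpha}{4p}
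\]
in $1/\eps$. In the first stage Step 2 is executed at most $K_0$ times. Since $\sigma\ge\frac12$, this contributes an exponent of at most
\[
\frac{1-q}2+\frac1\alpha\Big(\frac54+\frac\alpha2\Big)\le1+\frac{3q}4\le\frac{p+3\alpha}{4p}.
\]
Finally, Step 4 costs $\mathcal O(1+MR/\kappa')=\mathcal O(\eps^{-\alpha/(p+1)})$. This is within the bound because $\alpha(p-3)\le p(p+1)$ for $\alpha\le p+2$.
\end{proof}

\section{A lower bound for all inner solvers}\label{sec:lower}
In this section we construct a problem in which one multiplier acts as a slow clock. As the clock advances, \eqref{eq:crit} forces the primal iterates through a sequence of vertices of a simplex. The spacing of these vertices is the square root of the relative tolerance, as for approximate regularization paths \cite{GJL}. Each vertex poses a different linear system, which an average of the iterates must solve.

\subsection{Linear systems with many right-hand sides}
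Let $H\in\bR^{\ell\times\ell}$ be drawn from the Gaussian orthogonal ensemble. That is, $H$ is symmetric, and its entries on and above the diagonal are independent centered Gaussians, with variance $2/\ell$ on the diagonal and $1/\ell$ elsewhere. We identify $\bR^J$ with the span of the first $J$ unit vectors $e_0,\dots,e_{J-1}$ of $\bR^\ell$. The following lemma implies that solving all $J$ systems $Hz=e_j$ to a small residual $\beta$ takes $\Omega(J/\beta^2)$ products.

\begin{lemma}\label{lem:direct}
Fix positive integers $J,N$ and a number $B>0$. Suppose that a possibly randomized algorithm forms at most $N$ products with $H$. Suppose that it returns $Z\in\bR^{\ell\times J'}$ and $U\in\bR^{J\times J'}$, $J'\le J$, with columns of norm at most $B$. Then
\[
\|U\|_{\rm nuc}\le\sqrt{N+3J}\,\|HZ-U\|_F+1
\]
with probability tending to one as $\ell\to\infty$, uniformly over all such algorithms.
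\end{lemma}
The proof is deferred to Appendix~\ref{app:direct}.

\subsection{A hard problem}
It suffices to treat $(M,R,D)=(6,4,1)$. Indeed, rescaling $x$, $f$ and the constraints maps any class $\mathcal P(M,R,D)$ onto this one, maps runs to runs, and changes $\lambda$, $c$ and the two thresholds in the definition of an $\eps$-solution by constant factors.

Let $\eps$ be small and put
\[
v=20\eps,\qquad K=\Big\lfloor\frac1{6\lambda v^q}\Big\rfloor,\qquad k_0=\Big\lceil\frac K{50}\Big\rceil,\qquad\underline\tau=6^{q-1}\lambda,\qquad\overline\tau=\eps^{q-1}\lambda .
\]
Let $J$ be the largest integer such that $h=1/J$ satisfies $vh^2\ge\eps_{k_0}$ and $h\ge2\overline\tau v$. Then $h\asymp\eps^{\sigma q}$, because $\eps_{k_0}/v\asymp\eps^{2\sigma q}$, $\overline\tau v\asymp\eps^q$ and $\sigma\le1$. Set
\[
\delta=vh^2,\qquad\gamma=h^{3/2},\qquad\beta^2=v\sqrt h ,
\]
so that $\gamma\beta^2=\delta$ and $\overline\tau\delta\le\gamma^2/2$.

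The variable is $x=(u,\xi,s)$. The domain of $f$ is given by letting $u=(u_0,\dots,u_J)$ range over the unit simplex, and $\xi$ and $s$ over the unit ball of $\bR^\ell$. Writing $Pu=\sum_{j<J}u_je_j$, we define the objective and the residual $r=(r_0,r_1)\in\bR\times\bR^\ell$ by
\begin{equation}\label{eq:hard}
f(x)=\frac v2\sum_{j=0}^J(jh)^2u_j+\gamma\|s\|,\qquad
r_0(x)=v\sum_{j=0}^J(1-jh)u_j,\qquad r_1(x)=H\xi+s-\beta Pu .
\end{equation}
Here $b=0$ and $f$ does not depend on $H$. A product with $A$ or $A^\top$ can be simulated by one product with $H$. For a multiplier $y=(t,w)$,
\begin{equation}\label{eq:hardL}
L(x,y)=\frac v2\sum_{j=0}^J(jh-t)^2u_j+v\Big(t-\frac{t^2}2\Big)+\gamma\|s\|+\ip w{r_1(x)} .
\end{equation}
Let $\mathbf 1_j$ be the $j$th vertex of the simplex. By \eqref{eq:hardL}, the feasible point $x^\star=(\mathbf 1_J,0,0)$ and $y^\star=(1,0)$ form a saddle point.

We call $H$ \emph{regular} if $\|H\|\le3$ and for every $j<J$ there are $\xi_j,s_j$ with
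\begin{equation}\label{eq:test}
H\xi_j+s_j=\beta e_j,\qquad\|\xi_j\|\le1,\qquad\|s_j\|\le\beta^2 .
\end{equation}
For regular $H$ and small $\eps$ we have $v\sqrt{J+1}\le1$ and $\beta\le1$. Hence \eqref{eq:hard} belongs to $\mathcal P(6,4,1)$, and $\|r\|\le6$ on $\dom f$.

As $\ell\to\infty$, $H$ is regular with probability tending to one. To see this, recall that $\|H\|\to2$ and that the empirical spectral distribution converges in probability to the semicircle law, whose density is at most $1/\pi$ \cite{AGZ}. The eigenvectors are Haar distributed and independent of the eigenvalues, so the spectral measure at each $e_j$ has the same limit. Let $\Pi$ be the spectral projection for the eigenvalues of modulus at least $\beta^2$, and take $\xi_j=\beta H^{-1}\Pi e_j$ and $s_j=\beta(I-\Pi)e_j$. The limits of $\|\xi_j\|^2$ and $\|s_j\|^2$ are at most $2/\pi$ and $2\beta^4/\pi$.

\subsection{The multiplier trajectory}
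Fix a regular $H$ and a run on \eqref{eq:hard} that reaches an $\eps$-solution. Let $\bar k$ be the first index for which $(x^{\bar k+1},y^{\bar k})$ is one. Write $y^k=(t^k,w^k)$, and put $\tau_k=\lambda\|r(x^{k+1})\|^{q-1}$ whenever the residual is nonzero. Since $0\le r_0\le\min\{v,\|r\|\}$,
\begin{equation}\label{eq:clock}
0\le t^{k+1}-t^k\le\lambda v^q,\qquad\text{and hence}\qquad t^k\le\tfrac16\quad\text{for }k\le K .
\end{equation}
Let $\mathcal J$ be the set of integers $j$ with $\frac16<jh$ and $(j+1)h\le\frac13$. For $j\in\mathcal J$ let $I_j=\{k:jh\le t^k<(j+1)h\}$.

\begin{lemma}\label{lem:traj}
For all small $\eps$, independently of $\ell$ and of the run:
\begin{enumerate}
\item $t^{\bar k}>\frac13$ and $\bar k>K$. Moreover, $\underline\tau\le\tau_k\le\overline\tau$ for $k_0\le k<\bar k$.
\item $\|w^k\|\le8\gamma$ for $K\le k\le\bar k$.
\item For $j\in\mathcal J$, the set $I_j$ is nonempty. The average $(\bar u,\bar\xi,\bar s)$ of the points $x^{k+1}$, $k\in I_j$, with weights $\tau_k$ satisfies
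\[
\sum_{|i-j|\le23}\bar u_i\ge\frac12,\qquad\|H\bar\xi-\beta P\bar u\|\le102\beta^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
When an iteration $k$ is fixed we write $x^{k+1}=x=(u,\xi,s)$, $y^k=y=(t,w)$, $\tau=\tau_k$, $W=\|w^k\|$ and $W_+=\|w^{k+1}\|$. Let $\hat w$ be a unit vector with $w=W\hat w$.

``(i)'': Take $k=\bar k$. From $r_0(x)\le\eps$ we get $\sum_jjh\,u_j\ge19/20$. By Jensen's inequality and $tr_0(x)\ge0$,
\[
L_\lambda(x,y)\ge\tfrac v2\big(\tfrac{19}{20}\big)^2-\eps W .
\]
The point $x'=(\mathbf 1_0,\xi_0,s_0-\eps\hat w)$ has residual $(v,-\eps\hat w)$, so
\[
L_\lambda(x',y)\le\delta+\gamma\eps+tv-\eps W+\lambda(2v)^{q+1}.
\]
Since $L_\lambda(x,y)\le L_\lambda(x',y)+\eps$, division by $v$ gives $t\ge\frac25-o(1)>\frac13$ as $\eps\to0$. Then $\bar k>K$ by \eqref{eq:clock}. For $k_0\le k<\bar k$ we have $\eps_k\le\delta\le\eps$. The minimality of $\bar k$ thus gives $\eps<\|r(x^{k+1})\|\le6$, and the bounds on $\tau_k$ follow.

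``(ii)'': Let $k_0\le k<\bar k$ and $a=\min\{\tau/2,W\}$. We use Lemma~\ref{lem:basic}(iii) with
\[
x'=\Big(u,\ \sum_{j<J}u_j\xi_j,\ \sum_{j<J}u_js_j-\frac a\tau\hat w\Big)\in\dom f ,
\]
for which $r_0(x')=r_0(x)$ and $r_1(x')=-(a/\tau)\hat w$. The update \eqref{eq:update} gives
\begin{equation}\label{eq:square}
\ip w{r_1(x)}+\frac\tau2\|r_1(x)\|^2=\frac{W_+^2-W^2}{2\tau}.
\end{equation}
Using $\gamma\|s_j\|\le\delta$ and $\eps_k\le\delta$, we obtain
\begin{equation}\label{eq:W}
W_+^2\le(W-a)^2+2\gamma a+4\tau\delta .
\end{equation}
For small $\eps$ we have $16\gamma\le\underline\tau$ and $4\delta\le\gamma$. If $W\le8\gamma$, then $a=W$ and $W_+^2\le18\gamma^2$, so the bound $8\gamma$ persists once it holds. If $W>8\gamma$, then $4\tau\delta\le2\gamma a$ for either value of $a$, and \eqref{eq:W} gives
\[
W_+^2\le W^2-aW+4\gamma a\le(W-a/4)^2 .
\]
In this case $W$ decreases by at least $\frac14\min\{\underline\tau/2,W\}$. Every step has length at most $6^q\lambda=6\underline\tau$, so $\|w^{k_0}\|\le6\underline\tau k_0$. The bound $8\gamma$ is therefore reached by iteration $49k_0+\mathcal O(\log(1/\eps))\le K$.

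``(iii)'': By \eqref{eq:clock} and (i), $I_j$ consists of consecutive indices with $K<k<\bar k$. For $K\le k<\bar k$ the clock advances by at most $\tau_kv\le h/2$. It thus enters $[jh,(j+1)h)$ in the first half of this interval, and
\begin{equation}\label{eq:T}
T:=\sum_{k\in I_j}\tau_k\ge\frac h{2v}.
\end{equation}
For $k\in I_j$ apply Lemma~\ref{lem:basic}(iii) with $x'=(\mathbf 1_j,\xi_j,s_j)$, for which $r_1(x')=0$. Put $t'=t+\tau r_0(x')$, and bound $r_0(x)^2$ from below by its linearization at $r_0(x')$. With \eqref{eq:hardL} and \eqref{eq:square} this yields
\[
\frac v2\Big[\sum_i(ih-t')^2u_i-(jh-t')^2\Big]+\gamma\|s\|+\frac{W_+^2-W^2}{2\tau}\le2\delta .
\]
Since $|t'-jh|\le2h$, we have $(ih-t')^2\ge\frac12(i-j)^2h^2-4h^2$. Therefore
\[
\frac\delta4\sum_i(i-j)^2u_i+\gamma\|s\|+\frac{W_+^2-W^2}{2\tau}\le6\delta .
\]
Multiply by $\tau/T$ and sum over $I_j$. The last term on the left telescopes, and (ii) and \eqref{eq:T} give
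\[
\frac\delta4\sum_i(i-j)^2\bar u_i+\gamma\|\bar s\|\le6\delta+\frac{32\gamma^2}T\le70\delta .
\]
Hence the indices with $|i-j|\ge24$ carry mass at most $280/576<1/2$, and $\|\bar s\|\le70\beta^2$. Finally, $T\,r_1(\bar u,\bar\xi,\bar s)$ is the total change of $w^k$ over $I_j$. Thus $\|r_1(\bar u,\bar\xi,\bar s)\|\le16\gamma/T\le32\beta^2$, and the triangle inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
We have $\mathcal N(\eps)\gtrsim\eps^{-(p+3\alpha)/(4p)}$.
\end{theorem}
\begin{proof}
Fix a small $\eps$ and run an optimal implementation on \eqref{eq:hard}, stopping it after $N=\mathcal N(\eps)$ products. The residuals of its iterates are known, so the averages in Lemma~\ref{lem:traj}(iii) can be formed without further products. Let $Z$ and $U$ have the columns $\bar\xi/\beta$ and $P\bar u$ for $j\in\mathcal J$, with zero columns if an average is undefined. All columns have norm at most $1/\beta$.

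For large $\ell$, with positive probability $H$ is regular, the implementation succeeds, and the inequality of Lemma~\ref{lem:direct} holds. On this event $\|HZ-U\|_F\le102\beta\sqrt J$. Let $\Omega$ have the shape of $U$, with entries $1$ where $|i-j|\le23$ and $0$ elsewhere. Then $\|\Omega\|\le47$, and since $|\mathcal J|\ge J/7$ for small $\eps$,
\[
47\|U\|_{\rm nuc}\ge\tr(\Omega^\top U)\ge|\mathcal J|/2\ge J/14 .
\]
Lemma~\ref{lem:direct} now gives $N+3J\gtrsim J/\beta^2$. As $\beta\to0$, we conclude that
\[
N\gtrsim\frac J{\beta^2}=\frac1{vh^{3/2}}\asymp\eps^{-1-\frac32\sigma q}=\eps^{-\frac{p+3\alpha}{4p}}.\qedhere
\]
\end{proof}

\section{The separable power penalty}\label{sec:sep}
We now take $\alpha=p+1$ and $\phi^*=\frac1{q+1}\|\cdot\|_{q+1}^{q+1}$, the second penalty studied in \cite{OBLP}. Residuals are measured in $\|\cdot\|_{q+1}$ and multipliers in $\|\cdot\|_{p+1}$. The bound on $A$ becomes $m^{\frac1{q+1}-\frac12}\|A\|\le M$, which ensures $\|Ax\|_{q+1}\le M\|x\|$.

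\begin{proposition}\label{prop:sep}
For the separable penalty the following hold:
\begin{enumerate}
\item $\mathcal N(\eps)\gtrsim\eps^{-1-3/(4p)}$.
\item If the set of dual solutions is bounded, a deterministic implementation reaches an $\eps$-solution with $\mathcal O(\eps^{-1-1/p})$ products. The constant depends only on the fixed parameters and on the level-set diameter in \cite[Theorem 3.5]{OBLP}.
\end{enumerate}
\end{proposition}
The proof is deferred to Appendix~\ref{app:sep}. The exponent in (ii) is below $7/4$ for $p>4/3$ and tends to one. The two bounds do not match.

\section{Conclusion}\label{sec:conc}
We have shown that the Euclidean power ALM with tolerances $c/(k+1)^{p+1}$ has total complexity $\Theta(\eps^{-1-3/(4p)})$. The loss of smoothness in the subproblems never cancels the gain in the outer rate, and no inner solver lets the classical method with a fixed penalty match a higher power. The same formula gives the price of dispensing with a penalty schedule: a factor $\eps^{-3/(4p)}$ relative to an optimal first-order method.

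These are worst-case statements about matrix-vector products under the criterion \eqref{eq:crit}, with constants that depend on $p$. They do not cover methods with primal proximal terms or looser tolerances, and Algorithm~\ref{alg:block} has not been tested numerically. The exact exponents for the separable penalty and for the averaged variant of \cite{OBLP} remain open.

\appendix
\section{Missing proofs}
\subsection{Proof of Lemma~\ref{lem:direct}}\label{app:direct}
\begin{proof}
Condition on the randomness of the algorithm. Let it query $e_0,\dots,e_{J-1}$ at the start and the columns of $Z$ at the end. After Gram--Schmidt orthogonalization and padding, it makes $\nu=N+2J$ adaptive queries $v_1,\dots,v_\nu$, which are the orthonormal columns of a matrix $V$. The columns of $Z$ lie in the range of $V$. If $E\in\bR^{\nu\times J}$ consists of the first $J$ columns of the identity, then $VE$ is the inclusion of $\bR^J$ in $\bR^\ell$.

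Let $\Pi_i$ be the projection onto $\{v_1,\dots,v_{i-1}\}^\perp$, and let $Q$ have the columns $g_i=\Pi_iHv_i$. We use the conditioning property from \cite{SAR}: given the first $i-1$ answers, $\Pi_iH\Pi_i$ is distributed as $\Pi_iH'\Pi_i$ for an independent copy $H'$ of $H$. It follows by induction from orthogonal invariance and the independence of the entries. Consequently, $g_i$ is conditionally a centered Gaussian with covariance $(\Pi_i+v_iv_i^\top)/\ell$.

Below, $o(1)$ denotes convergence to zero in probability as $\ell\to\infty$, with $\nu$ fixed. We have $\|g_i\|=1+o(1)$, and $g_i$ has inner product $o(1)$ with each of $g_1,\dots,g_{i-1}$, $v_1,\dots,v_i$ and $e_0,\dots,e_{J-1}$, since these are determined by the earlier answers. These estimates are uniform over algorithms.

Define the strictly upper triangular matrix $C\in\bR^{\nu\times\nu}$ by $C_{li}=\ip{g_l}{v_i}$ for $l<i$. Symmetry of $H$ gives $\ip{v_l}{Hv_i}=C_{li}$ for $l<i$. Therefore
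\begin{equation}\label{eq:gram}
HV=Q+VC,\qquad Q^\top Q=I+o(1),\qquad Q^\top V=C+o(1),\qquad CE=o(1).
\end{equation}
The columns of $[VE,\,Q]$ are orthonormal up to $o(1)$, and $V^\top[VE,\,Q]=[E,\,C^\top]+o(1)$. Bessel's inequality thus gives
\begin{equation}\label{eq:bessel}
EE^\top+C^\top C\preceq(1+o(1))I .
\end{equation}
Since $C$ is nilpotent, $Y=(I+C^2)^{-1}$ is a fixed polynomial in $C$. It is bounded in probability, and $\tr Y=\nu$. Put $X=VE-QY^\top C^\top E$. From \eqref{eq:gram},
\begin{align*}
X^\top HV&=E^\top\big(C^\top+C-CY(I+C^2)\big)+o(1)=o(1),\\
X^\top VE&=I+o(1),\\
\|X\|_F^2&=J+\|E^\top CY\|_F^2+o(1).
\end{align*}
By \eqref{eq:bessel}, which also gives $\|C\|\le1+o(1)$, and by $C^2Y=I-Y$,
\begin{align*}
\|E^\top CY\|_F^2&\le\|CY\|_F^2-\|C^2Y\|_F^2+o(1)\\
&\le\|Y\|_F^2-\|I-Y\|_F^2+o(1)=2\tr Y-\nu+o(1)=\nu+o(1).
\end{align*}
Hence $\|X\|_F^2\le N+3J+o(1)$. As $Z$ and $U$ are bounded, $U=X^\top(VEU-HZ)+o(1)$, and $HZ$ is bounded in probability by \eqref{eq:gram}. The claim follows because the nuclear norm of a product is at most the product of the Frobenius norms.
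\end{proof}

\subsection{Proof of Proposition~\ref{prop:sep}}\label{app:sep}
\begin{proof}
``(i)'': Suppose that an implementation for the separable penalty uses $N$ products. We turn it into one for the Euclidean penalty, here denoted by $\phi_2^*$, on $\mathcal P(M/2,R,D/2)$. Let $\zeta$ be a standard Gaussian variable. Let $S\in\bR^{m'\times m}$ have independent entries distributed as $(m'\,\mathbb E|\zeta|^{q+1})^{-1/(q+1)}\zeta$. By the law of large numbers and \cite[Theorems 10.8 and 25.7]{Roc70}, almost surely as $m'\to\infty$, the function $\phi^*\circ S$ and its gradient converge to $\phi_2^*$ and its gradient, uniformly on bounded sets. Moreover,
\[
(m')^{\frac1{q+1}-\frac12}\|S\|\to\big(\mathbb E|\zeta|^{q+1}\big)^{-\frac1{q+1}}\le\sqrt{\pi/2}<2 .
\]
Fix such a realization with $m'$ large. Then $\|Sr\|_{q+1}\ge\|r\|/2$ for all $r$. By the Hahn--Banach theorem, $y^\star=S^\top\tilde y$ for some $\tilde y$ with $\|\tilde y\|_{p+1}\le D$. Hence the problem $(f,SA,Sb)$ belongs to the class for the separable penalty.

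Run the implementation on this problem. It produces at most $N$ points $x^k$, with multipliers $\tilde y^k$. Define $y^k$ from the same points by the Euclidean update \eqref{eq:update}. For large $m'$, the differences $y^k-S^\top\tilde y^k$ are as small as we wish. So are the differences between the two augmented Lagrangians at these multipliers, uniformly on $\dom f$ and over the problems with $m$ constraints. Thus $(x^k,y^k)$ is a Euclidean run with $2c$ in place of $c$ that ends in a $2\eps$-solution, whenever the implementation succeeds. Theorem~\ref{thm:lower} gives the claim.

``(ii)'': At iteration $k$ choose $\kappa$ with $\lambda m\kappa^{q+1}=\eps_k/2$. Apply Lemma~\ref{lem:solver} with $F=L(\cdot,y^k)$, $g(r)=\lambda\sum_i\phi^*_\kappa(r_i)$ and $\eta=\eps_k/2$. Lemma~\ref{lem:basic}(i) holds for any conjugate pair, so \eqref{eq:huber}, used in each coordinate, gives \eqref{eq:crit}. Since $\|A\|\le Mm^{\frac12-\frac1{q+1}}$, the cost is
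\[
\mathcal O\big(1+MR(2\lambda/\eps_k)^{1/(q+1)}\big)=\mathcal O\big((k+1)^p\big).
\]
Let $\hat y^k$ be the multiplier that an exact solve at $y^k$ would produce, and let $\Delta_k=f(x^\star)-\inf L_\lambda(\cdot,y^k)\ge0$. By \cite[Proposition 4.1(ii) and Theorem 3.5]{OBLP}, we have $\|y^{k+1}-\hat y^k\|_{p+1}=\mathcal O(1/k)$, $\Delta_k=\mathcal O(k^{-p})$ and
\[
\tfrac{\lambda^{-p}}{p+1}\|y^k-\hat y^k\|_{p+1}^{p+1}\le\Delta_k-\Delta_{k+1}+2^{p-1}\eps_k .
\]
Summing over $K\le k<2K$, we find an index in this range with
\[
\lambda\|r(x^{k+1})\|_{q+1}^q=\|y^{k+1}-y^k\|_{p+1}=\mathcal O(1/K).
\]
For a suitable $K=\mathcal O(\eps^{-1/p})$ this index gives an $\eps$-solution. The total cost is $\mathcal O(K^{p+1})=\mathcal O(\eps^{-1-1/p})$.
\end{proof}

\end{document}
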